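# Kernel Density Estimation for Spatial Processes: a Short Proof of $L_1$ Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the theorem of Hallin, Lu and Tran on the $L_1$ consistency of kernel density estimators. The theorem concerns stationary functions of an i.i.d. random field whose stability coefficients decay algebraically or geometrically, with a bandwidth condition matched to that decay. The proof uses the continuity of translations in $L_1$, one variance bound, and Scheffé's identity. It needs no spatial blocking, no partition of the state space, and no exponential inequality. It also applies to every marginal density and every square-integrable probability kernel, and it weakens the bandwidth condition in the algebraic case.

*AMS subject classifications.* Primary 62G07, 62G20; Secondary 62M40.

*Key words and phrases.* Bandwidth, kernel density estimator, $L_1$ consistency, random field, Scheffé's identity, stability coefficients.

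## 1 Introduction

Measurements taken on a spatial grid are seldom independent, and mixing conditions for them are hard to verify. A convenient alternative is to model each measurement as a function of independent noise, on which distant noise variables have little influence. Hallin, Lu and Tran (2002), hereafter HLT, proved that kernel density estimators are $L_1$ consistent in such models. Our aim is to prove their theorem by a much shorter argument.

Let $\{e_{\mathbf j},\ \mathbf j\in\mathbb Z^N\}$, $N\ge1$, be i.i.d. random vectors, and let

$$X_{\mathbf j}=g(e_{\mathbf j-\mathbf i},\ \mathbf i\in\mathbb Z^N),\qquad \mathbf j\in\mathbb Z^N, \tag{1.1}$$

where $g$ is measurable with values in $\mathbb R^d$. Suppose that $X_{\mathbf 0}$ is integrable and has density $f$. The field is observed on $\mathcal I_{\mathbf n}:=\prod_{k=1}^N\{1,\dots,n_k\}$, which contains $\hat{\mathbf n}:=n_1\cdots n_N$ sites. Given a kernel $K\ge0$ and a bandwidth $b=b_{\mathbf n}>0$, put $K_b(x):=b^{-d}K(x/b)$. The estimator and its $L_1$ error are

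$$f_{\mathbf n}(x):=\frac1{\hat{\mathbf n}}\sum_{\mathbf j\in\mathcal I_{\mathbf n}}K_b(x-X_{\mathbf j}),\qquad J_{\mathbf n}:=\int|f_{\mathbf n}-f|. \tag{1.2}$$

All integrals are over $\mathbb R^d$. Limits are taken along any sequence of regions and bandwidths with $\hat{\mathbf n}\to\infty$ and $b\to0$. This includes the convention of HLT, in which the sides $n_k$ grow at comparable rates.

For independent data, Devroye (1983) showed that $b\to0$ and $\hat{\mathbf n}b^d\to\infty$ are necessary and sufficient for $J_{\mathbf n}\to0$ in probability. Carbon, Hallin and Tran (1996) treated strongly mixing fields, and HLT treated the model (1.1). The proof of HLT goes through eight lemmas. It truncates the integral, approximates $K$ by a step function, partitions $\mathbb R^d$ into cells, and splits the sites into blocks of independent variables. It then applies Devroye's exponential inequality for multinomial vectors.

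We know of no other proof of their full theorem. The closest later work is El Machkouri (2014, Theorem 1), who bounds the second moment of a finitely dependent approximation and obtains a rate for $\mathrm EJ_{\mathbf n}$ when $\hat{\mathbf n}b\to\infty$. He assumes that $d=1$, that $f$ and $K$ are Lipschitz, and that the physical dependence coefficients satisfy a weighted summability condition. His proof also uses a moment inequality for sums over the field. His result neither contains the theorem of HLT nor follows from ours. Lovas and Tukora (2026, Proposition 4.4) likewise use a variance bound to prove $L_1$ consistency for strongly mixing sequences.

The tools used below are known. The approximating field, and the plan of balancing its range against the bandwidth, are those of HLT. The identity $\int|p-q|=2\int(p-q)^+$ for densities is due to Scheffé (1947). Its use for density estimators goes back to Glick (1974) and Devroye and Wagner (1979), and it is standard for independent data (see Devroye and Lugosi 2001). Schick and Wefelmeyer (2007) use Lipschitz conditions in the $L_1$ norm to control the truncation of linear processes.

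Our contribution is to combine these tools into one inequality, (4.6), which yields the whole theorem. Two points make this possible. First, we integrate over $x$ before estimating anything, so that neither smoothness of $K$ nor boundedness of $f$ is needed. Second, Scheffé's identity leaves only $(f-f_{\mathbf n})^+$ to control. This is dominated by $f$, so there are no tails to treat and a crude variance bound is enough.

Section 2 states the main result, and Section 3 specializes it to linear fields. The complete proof consists of the lemma in Section 4 and the choice of one integer in Section 5.

## 2 Assumptions and main result

Write $|\mathbf i|:=\max_k|i_k|$, and let $\|\cdot\|$ be the Euclidean norm. For integers $m\ge1$, define

$$X^{(m)}_{\mathbf j}:=\mathrm E\big[X_{\mathbf j}\,\big|\,e_{\mathbf i},\ |\mathbf i-\mathbf j|\le m\big],\qquad v(m):=\mathrm E\|X_{\mathbf 0}-X^{(m)}_{\mathbf 0}\|^2. \tag{2.1}$$

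The $v(m)$ are the *stability coefficients*, denoted $v(m\mathbf 1)$ in HLT. By (1.1), the law of $(X_{\mathbf j},X^{(m)}_{\mathbf j})$ does not depend on $\mathbf j$. If $|\mathbf i-\mathbf j|>2m$, then $X^{(m)}_{\mathbf i}$ and $X^{(m)}_{\mathbf j}$ are functions of disjoint sets of noise variables, and hence are independent.

**Assumption 2.1** The kernel $K$ is a probability density with $\int K^2<\infty$.

**Assumption 2.2** For some $a>0$, we have $v(m)=o(m^{-a})$ as $m\to\infty$, and $\hat{\mathbf n}b^{d+2N/a}\to\infty$.

**Assumption 2.3** For some $0<\rho<1$, we have $v(m)=O(\rho^m)$ as $m\to\infty$, and $\hat{\mathbf n}b^d(\ln\hat{\mathbf n})^{-N}\to\infty$.

**Theorem 2.1** *Under Assumption 2.1 and either Assumption 2.2 or Assumption 2.3, $\mathrm EJ_{\mathbf n}\to0$. In particular, $J_{\mathbf n}\to0$ in probability.*

The result of HLT is the following special case.

**Corollary 2.1** (HLT, Theorem 2.1) *Let $f$ be bounded, and let $K$ be a Lipschitz probability density with $\int\|z\|K(z)\,dz<\infty$. Suppose that either*

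*(i) $v(m)=o(m^{-a})$ for some $a>0$, and $\hat{\mathbf n}b^{d+2(d+1)N/a}\to\infty$; or*

*(ii) $v(m)=O(\rho^m)$ for some $0<\rho<1$, $b^d\ln\hat{\mathbf n}\to0$, and $\hat{\mathbf n}b^d(\ln\hat{\mathbf n})^{-N}\to\infty$.*

*Then $J_{\mathbf n}\to0$ in probability.*

To compare the two statements, take the usual bandwidth $b=\hat{\mathbf n}^{-1/(d+4)}$. Condition (i) then requires $a>(d+1)N/2$, whereas Assumption 2.2 requires only $a>N/2$.

## 3 Linear random fields

This section is an application and plays no part in the proof. Let $X_{\mathbf j}=\sum_{\mathbf i}A_{\mathbf i}e_{\mathbf j-\mathbf i}$, where the noise is centered with covariance matrix $\sigma^2\mathbf I$. Suppose that the Frobenius norms of the matrices $A_{\mathbf i}$ satisfy

$$\|A_{\mathbf i}\|\le C\,w(i_1)\cdots w(i_N) \tag{3.1}$$

for a constant $C$ and a square-summable sequence $w$ on $\mathbb Z$. Since $|\mathbf i|>m$ means that $|i_k|>m$ for some $k$,

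$$v(m)=\sigma^2\sum_{|\mathbf i|>m}\|A_{\mathbf i}\|^2\le\sigma^2C^2N\Big(\sum_{l\in\mathbb Z}w(l)^2\Big)^{N-1}\sum_{|l|>m}w(l)^2 .$$

The last sum is $O(m^{1-2\delta})$ for $w(l)=(1+|l|)^{-\delta}$ with $\delta>1/2$. It is $O(\rho^{2m})$ for $w(l)=\rho^{|l|}$ with $0<\rho<1$. Theorem 2.1 therefore gives the following.

**Corollary 3.1** *Let the linear field above have a marginal density, and let Assumption 2.1 hold. Then $\mathrm EJ_{\mathbf n}\to0$ in each of these cases:*

*(i) (3.1) holds with $w(l)=(1+|l|)^{-\delta}$, and $\hat{\mathbf n}b^{d+2N/a}\to\infty$ for some $0<a<2\delta-1$;*

*(ii) (3.1) holds with $w(l)=\rho^{|l|}$, $0<\rho<1$, and $\hat{\mathbf n}b^d(\ln\hat{\mathbf n})^{-N}\to\infty$.*

## 4 Preliminaries and a lemma

For a probability density $h$ on $\mathbb R^d$, put $\omega_h(z):=\int|h(x-z)-h(x)|\,dx$. Then $\omega_h\le2$, and $\omega_h(z)\to0$ as $z\to0$ by the continuity of translations in $L_1$ (Folland 1999, Proposition 8.5). By bounded convergence,

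$$\mathrm E\,\omega_h(Z_{\mathbf n})\to0\quad\text{whenever } Z_{\mathbf n}\to0\text{ in probability}. \tag{4.1}$$

**Lemma 4.1** *Let Assumption 2.1 hold. If there are integers $m=m_{\mathbf n}\ge1$ such that*

$$v(m)/b^2\to0\qquad\text{and}\qquad m^N/(\hat{\mathbf n}b^d)\to0, \tag{4.2}$$

*then $\mathrm EJ_{\mathbf n}\to0$.*

**Proof.** Let $\tilde f_{\mathbf n}(x):=\hat{\mathbf n}^{-1}\sum_{\mathbf j\in\mathcal I_{\mathbf n}}K_b(x-X^{(m)}_{\mathbf j})$.

(a) *Bias.* If $Z$ has density $K$, then $\mathrm Ef_{\mathbf n}(x)=\mathrm Ef(x-bZ)$. Hence, by (4.1),

$$\beta:=\int|\mathrm Ef_{\mathbf n}-f|\le\mathrm E\,\omega_f(bZ)\to0. \tag{4.3}$$

(b) *Approximation.* A change of variables gives $\int|K_b(x-y)-K_b(x-y')|\,dx=\omega_K((y-y')/b)$. The vector $(X_{\mathbf 0}-X^{(m)}_{\mathbf 0})/b$ has second moment $v(m)/b^2\to0$. Hence, by stationarity and (4.1),

$$\eta:=\mathrm E\int|f_{\mathbf n}-\tilde f_{\mathbf n}|\le\mathrm E\,\omega_K\big((X_{\mathbf 0}-X^{(m)}_{\mathbf 0})/b\big)\to0. \tag{4.4}$$

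(c) *Variance.* Each summand of $\tilde f_{\mathbf n}(x)$ is correlated with at most $(4m+1)^N$ summands, itself included. By the Cauchy–Schwarz inequality, each covariance is at most $\mathrm E[K_b(x-X^{(m)}_{\mathbf 0})^2]$, whose integral over $x$ is $b^{-d}\int K^2$. Hence

$$\int\operatorname{Var}\tilde f_{\mathbf n}\le\frac{(4m+1)^N}{\hat{\mathbf n}b^d}\int K^2=:t^2\to0,\qquad\text{where } t>0. \tag{4.5}$$

(d) *Conclusion.* The triangle inequality and the bound $|y|\le t+y^2/t$ give $|f-f_{\mathbf n}|\le t+R$ almost everywhere, where

$$R:=|f-\mathrm Ef_{\mathbf n}|+\mathrm E|f_{\mathbf n}-\tilde f_{\mathbf n}|+\frac{(\mathrm E\tilde f_{\mathbf n}-\tilde f_{\mathbf n})^2}{t}+|\tilde f_{\mathbf n}-f_{\mathbf n}|.$$

By (4.3)–(4.5), $\mathrm E\int R\le\beta+2\eta+t$. Since $f_{\mathbf n}\ge0$, we also have $(f-f_{\mathbf n})^+\le f$, and so $(f-f_{\mathbf n})^+\le\min(f,t)+R$. Finally, $f-f_{\mathbf n}$ integrates to zero, so its positive and negative parts have equal integrals. Thus

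$$\mathrm EJ_{\mathbf n}=2\,\mathrm E\int(f-f_{\mathbf n})^+\le2\Big(\beta+2\eta+t+\int\min(f,t)\Big). \tag{4.6}$$

The last integral tends to zero by dominated convergence, and the lemma follows. □

## 5 Proof of the main result

**Proof of Theorem 2.1.** It remains to choose $m$ satisfying (4.2). We may assume that $b\le1$ and $\hat{\mathbf n}\ge2$.

(a) Under Assumption 2.2, take $m:=\lceil b^{-2/a}\rceil$, which tends to infinity. Then $v(m)=o(m^{-a})=o(b^2)$, and $m^N=O(b^{-2N/a})=o(\hat{\mathbf n}b^d)$.

(b) Under Assumption 2.3, take $m:=\lceil2\ln\hat{\mathbf n}/\ln(1/\rho)\rceil$. Then $m^N=O((\ln\hat{\mathbf n})^N)=o(\hat{\mathbf n}b^d)$. Also $v(m)=O(\hat{\mathbf n}^{-2})=o(b^2)$, because $\hat{\mathbf n}b\ge\hat{\mathbf n}b^d\to\infty$.

In both cases Lemma 4.1 gives $\mathrm EJ_{\mathbf n}\to0$, and Markov's inequality gives convergence in probability. □

**Proof of Corollary 2.1.** If $K$ has Lipschitz constant $L$, then $K\ge K(x)-L$ on the unit ball centered at $x$. Since $\int K=1$, it follows that $K$ is bounded, so Assumption 2.1 holds. Since $b\to0$, condition (i) implies Assumption 2.2. Condition (ii) includes Assumption 2.3. □

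**Remark 5.1** HLT define kernels to be nonnegative, but Theorem 2.1 extends to signed $K\in L_1\cap L_2$ with $\int K=1$. Write $K=cK_1-(c-1)K_2$, where $c:=\int K^+$ and $K_1,K_2$ are the normalized positive and negative parts of $K$. Both satisfy Assumption 2.1, and the corresponding errors satisfy $J_{\mathbf n}(K)\le cJ_{\mathbf n}(K_1)+(c-1)J_{\mathbf n}(K_2)$.
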